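# A Short Proof of the Enhanced Fritz John Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the enhanced Fritz John theorem of Bertsekas and Ozdaglar, for problems in $\Re^n$ with smooth cost, smooth equality and inequality constraints, and an arbitrary closed set constraint. The theorem is obtained in full, including the complementary violation condition. The proof minimizes the norm of a residual plus a squared distance, a device borrowed from nonsmooth analysis. One inequality then replaces the localization and limit point arguments of the quadratic penalty proof, and neither Ekeland's principle nor a separation theorem is needed. We also give short proofs of two companion results: when the tangent cone of the set constraint is convex and Lagrange multipliers exist, the one of minimum norm is informative; and quasinormality implies the admittance of an exact penalty.

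## 1. INTRODUCTION

This paper concerns the problem

$$\text{minimize } f(x)\quad\text{subject to } x\in C, \tag{1.1}$$

where

$$C=\{x\in X \mid h_i(x)=0,\ i=1,\dots,m,\ \ g_j(x)\le 0,\ j=1,\dots,r\}. \tag{1.2}$$

The functions $f,h_i,g_j:\Re^n\to\Re$ are smooth, meaning continuously differentiable, and $X\subset\Re^n$ is nonempty and closed. Norms are Euclidean, $x'y$ is the inner product, and $t^+=\max\{0,t\}$. We collect the constraint violations in the vector

$$v(x)=\big(h_1(x),\dots,h_m(x),\,g_1^+(x),\dots,g_r^+(x)\big),$$

so that a point $x\in X$ is feasible exactly when $v(x)=0$.

The *tangent cone* $T_X(x)$ at $x\in X$ consists of the limits $y$ of sequences $(x^k-x)/\alpha^k$ with $x^k\in X$, $\alpha^k>0$, and $\alpha^k\to0$. Its *polar* is $T_X(x)^*=\{z\mid z'y\le0 \text{ for all } y\in T_X(x)\}$. The *normal cone* $N_X(x)$ consists of the limits of sequences $z^k\in T_X(x^k)^*$ with $x^k\in X$ and $x^k\to x$. If $N_X(x)=T_X(x)^*$, then $X$ is called *regular* at $x$.

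We will use two facts of calculus. First, if $\phi$ is differentiable at $x$, and $x^k,\alpha^k,y$ are as in the definition of $T_X(x)$, then

$$\frac{\phi(x^k)-\phi(x)}{\alpha^k}\to\nabla\phi(x)'y. \tag{1.3}$$

In particular, if $x$ minimizes $\phi$ over $X$, then

$$-\nabla\phi(x)\in T_X(x)^*. \tag{1.4}$$

Second, let each component $R_l$ of a vector function $R$ be either $\phi_l$ or $\phi_l^+$, with $\phi_l$ smooth. Since $(t^+)^2$ has derivative $2t^+$, the chain rule shows that $\|R\|$ is differentiable wherever $R(x)\neq0$, with

$$\nabla\|R\|(x)=\sum_l \frac{R_l(x)}{\|R(x)\|}\,\nabla\phi_l(x). \tag{1.5}$$

The multiplier theory of Bertsekas and Ozdaglar [BeO02] rests on a strengthening of the necessary conditions of John [Joh48]. It asserts that the cost can be lowered, arbitrarily near a local minimum, by violating the constraints in the pattern that the multipliers indicate. Earlier versions are due to Hestenes [Hes75] for $X=\Re^n$ and to Bertsekas [Ber99] for convex $X$. These proofs all use the quadratic penalty method of McShane [McS73], as do the recent elementary proofs of the classical multiplier rule by Haeser and Santos [HaS24], [HaS25].

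A second line of proof begins with Clarke [Cla76], who lowered the target value of the cost by $\epsilon$ and applied Ekeland's principle [Eke74] to the resulting residual. The work closest to ours is that of Liu, Lü, Zhang, and Zhang ([LLZ21], Th. 2.1). They apply Ekeland's principle to the same residual norm that we use, and obtain enhanced conditions in infinite dimensions. In place of Ekeland's principle we add a squared distance to this norm, as Mordukhovich does in his proof of the finite-dimensional extremal principle by metric approximations ([Mor06], Section 2.1). Neither ingredient is new. Our point is that together they yield the entire theorem of [BeO02] from Eqs. (1.4) and (1.5) in a few lines.

In Section 2, we give this proof and compare it with the earlier ones. We then reprove the result of [BeO02] on informative multipliers. In Section 3, we use the same type of minimization to pass from pseudonormality or quasinormality to an exact penalty. Section 4 contains two examples that explain the choice of auxiliary function.

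## 2. ENHANCED FRITZ JOHN CONDITIONS

The following is the main theorem of [BeO02], where it is also Prop. 1.

**Proposition 1:** If $x^*$ is a local minimum of problem (1.1)-(1.2), there are $\mu_0^*\in\Re$, $\lambda^*\in\Re^m$, and $\mu^*\in\Re^r$ with the following properties:

(i) $-\Big(\mu_0^*\nabla f(x^*)+\sum_{i=1}^m\lambda_i^*\nabla h_i(x^*)+\sum_{j=1}^r\mu_j^*\nabla g_j(x^*)\Big)\in N_X(x^*)$.

(ii) $\mu_0^*\ge0$ and $\mu^*\ge0$.

(iii) $(\mu_0^*,\lambda^*,\mu^*)\ne0$.

(iv) Let $I=\{i\mid\lambda_i^*\neq0\}$ and $J=\{j\ge1\mid\mu_j^*>0\}$. If $I\cup J\neq\emptyset$, some sequence $\{x^k\}\subset X$ converging to $x^*$ satisfies, for every $k$,

$$f(x^k)<f(x^*),\qquad \lambda_i^*h_i(x^k)>0\ \ (i\in I),\qquad \mu_j^*g_j(x^k)>0\ \ (j\in J), \tag{2.1}$$

and also

$$|h_i(x^k)|=o\big(w(x^k)\big)\ \ (i\notin I),\qquad g_j^+(x^k)=o\big(w(x^k)\big)\ \ (j\notin J), \tag{2.2}$$

where $w(x)$ is the least of the numbers $|h_i(x)|$, $i\in I$, and $g_j(x)$, $j\in J$.

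**Proof:** For $\epsilon>0$, define the residual

$$R_\epsilon(x)=\Big(\big(f(x)-f(x^*)+\epsilon\big)^+,\ v(x)\Big),$$

and let $x^\epsilon$ minimize the continuous, coercive function

$$\|R_\epsilon(x)\|+\|x-x^*\|^2$$

over the closed set $X$. The value of this function at $x^*$ is $\epsilon$, so

$$\|R_\epsilon(x^\epsilon)\|+\|x^\epsilon-x^*\|^2\le\epsilon. \tag{2.3}$$

Hence $x^\epsilon\to x^*$ as $\epsilon\to0$. Since $f(x^\epsilon)-f(x^*)+\epsilon\le\|R_\epsilon(x^\epsilon)\|$, Eq. (2.3) also gives

$$f(x^\epsilon)\le f(x^*)-\|x^\epsilon-x^*\|^2. \tag{2.4}$$

For small $\epsilon$ we have $R_\epsilon(x^\epsilon)\ne0$, because a zero of $R_\epsilon$ in $X$ is a feasible point of cost below $f(x^*)$, and there is no such point near $x^*$. Let $(\mu_0^\epsilon,\lambda^\epsilon,\mu^\epsilon)$ be the unit vector $R_\epsilon(x^\epsilon)/\|R_\epsilon(x^\epsilon)\|$. By Eqs. (1.4) and (1.5),

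$$-\Big(\mu_0^\epsilon\nabla f(x^\epsilon)+\sum_{i=1}^m\lambda_i^\epsilon\nabla h_i(x^\epsilon)+\sum_{j=1}^r\mu_j^\epsilon\nabla g_j(x^\epsilon)+2(x^\epsilon-x^*)\Big)\in T_X(x^\epsilon)^*.$$

Choose $\epsilon_k\to0$ along which these unit vectors converge, say to $(\mu_0^*,\lambda^*,\mu^*)$. Then (i) holds by the definition of $N_X(x^*)$, (ii) holds because $\mu_0^\epsilon\ge0$ and $\mu^\epsilon\ge0$, and (iii) holds because the limit is a unit vector.

For (iv), let $I\cup J\ne\emptyset$, and put $x^k=x^{\epsilon_k}$ and $t_k=\|R_{\epsilon_k}(x^k)\|>0$. By construction,

$$v(x^k)/t_k\to(\lambda^*,\mu^*). \tag{2.5}$$

So for large $k$, the components of $v(x^k)$ indexed by $I$ and $J$ have the signs required in Eq. (2.1). Moreover, $w(x^k)/t_k$ has a positive limit while the other components are $o(t_k)$, which gives Eq. (2.2). Finally, $v(x^k)\neq0$ implies $x^k\ne x^*$, so $f(x^k)<f(x^*)$ by Eq. (2.4). Discarding finitely many terms, we obtain (iv). **Q.E.D.**

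Let us compare this argument with its predecessors. The quadratic penalty proof minimizes

$$F^k(x)=f(x)+\frac k2\|v(x)\|^2+\frac12\|x-x^*\|^2$$

over the intersection of $X$ with a small ball about $x^*$. It must then:

(a) show that the violations of the minimizers tend to zero, so that their limit points are feasible;

(b) show that each limit point equals $x^*$;

(c) deduce that the ball constraint is eventually inactive and can be dropped from the optimality condition;

(d) rescale the possibly unbounded multiplier estimates, before passing to a limit a second time.

In the proof above there is no ball. Steps (a)-(c) are replaced by the single inequality (2.3), which even gives the rate $\|x^\epsilon-x^*\|\le\sqrt\epsilon$. Step (d) is absorbed in Eq. (1.5), since the coefficients in the gradient of a norm already form a unit vector. Only one subsequence is extracted. The price is the one sentence verifying that $R_\epsilon(x^\epsilon)\ne0$.

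The proof in [LLZ21] needs Ekeland's principle, whose perturbation term is not differentiable at the point it produces, so the optimality condition there is derived through one-sided variations. Here the auxiliary function attains its minimum and is differentiable at the minimizer. The theorem of [LLZ21] covers far more general spaces, but its sign condition is a single inner product inequality, and it does not state condition (i) for the cone $N_X(x^*)$ or the estimates (2.2).

### Informative Multipliers and the Multiplier of Minimum Norm

We recall some terminology from [BeO02]. A *Lagrange multiplier* at a feasible point $x^*$ is a pair $(\lambda,\mu)$ with $\mu\ge0$, with $\mu_j=0$ whenever $g_j(x^*)<0$, and with

$$\Big(\nabla f(x^*)+\sum_{i=1}^m\lambda_i\nabla h_i(x^*)+\sum_{j=1}^r\mu_j\nabla g_j(x^*)\Big)'d\ge0,\qquad\forall\ d\in T_X(x^*).$$

These pairs form a closed convex set $M$. A multiplier is *informative* if it satisfies condition (iv) of Prop. 1, and *strong* if it satisfies (iv) with Eq. (2.2) omitted. It is *minimal* if no multiplier has a strictly smaller support, in the sense of inclusion.

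The next result is Prop. 2 of [BeO02]; see also [Ber04] for the sensitivity properties of the multiplier of minimum norm. The proof in [BeO02] goes through a family of perturbed saddle point problems. We use instead one separation of a point from a convex cone, in the manner of Farkas' Lemma.

**Proposition 2:** Let $x^*$ be feasible, let $T_X(x^*)$ be convex, and let $M$ be nonempty. Then:

(a) The element of $M$ of minimum norm is informative.

(b) Every minimal element of $M$ is strong.

**Proof:** (a) We may delete the inequality constraints with $g_j(x^*)<0$, since their multipliers are zero and their violations vanish near $x^*$. Let $\nu^*=(\lambda^*,\mu^*)$ be the element of minimum norm. We assume $\nu^*\neq0$, as otherwise there is nothing to prove. Write $a=\nabla f(x^*)$, let $B$ be the matrix with rows $\nabla h_i(x^*)'$ and $\nabla g_j(x^*)'$, and consider the convex cone

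$$K=\Big\{\big(a'd+s_0,\ Bd+(0,s)\big)\ \Big|\ d\in T_X(x^*),\ s_0\ge0,\ s\in\Re^r,\ s\ge0\Big\}.$$

We claim that $(-\|\nu^*\|^2,\nu^*)$ lies in the closure of $K$. If it does not, there is a vector $(\tau,\nu)$, with $\nu=(\lambda,\mu)$, that has nonnegative inner product with every element of $K$ and satisfies

$$\nu'\nu^*-\tau\|\nu^*\|^2<0. \tag{2.6}$$

The first property means that $\tau\ge0$, $\mu\ge0$, and $(\tau a+B'\nu)'d\ge0$ for all $d\in T_X(x^*)$. Therefore $\tilde\nu=(\nu^*+\nu)/(1+\tau)$ belongs to $M$. Since $\nu^*$ has minimum norm in the convex set $M$,

$$0\le(\tilde\nu-\nu^*)'\nu^*=\frac{\nu'\nu^*-\tau\|\nu^*\|^2}{1+\tau},$$

which contradicts Eq. (2.6) and proves the claim.

Thus there are $d^k\in T_X(x^*)$, $s_0^k\ge0$, and $s^k\ge0$ with

$$a'd^k+s_0^k\to-\|\nu^*\|^2,\qquad Bd^k+(0,s^k)\to\nu^*.$$

Adding to the first relation the inner product of the second with $\nu^*$, we get

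$$(a+B'\nu^*)'d^k+s_0^k+{\mu^*}'s^k\to0.$$

All three terms are nonnegative, so $s_0^k\to0$, and $s_j^k\to0$ whenever $\mu_j^*>0$. It follows that

$$a'd^k\to-\|\nu^*\|^2,\qquad \nabla h_i(x^*)'d^k\to\lambda_i^*,\qquad \big(\nabla g_j(x^*)'d^k\big)^+\to\mu_j^*,$$

where for $\mu_j^*=0$ the last limit uses only $s_j^k\ge0$.

By Eq. (1.3), for each $k$ we can choose $x^k\in X$ and $t_k>0$ such that $\|x^k-x^*\|\le1/k$ and

$$\left|\frac{\phi(x^k)-\phi(x^*)}{t_k}-\nabla\phi(x^*)'d^k\right|\le\frac1k$$

for each $\phi$ among $f,h_i,g_j$. Then $\big(f(x^k)-f(x^*)\big)/t_k\to-\|\nu^*\|^2<0$, so $f(x^k)<f(x^*)$ for large $k$. Also Eq. (2.5) holds, and the rest of (iv) follows from it as in the proof of Prop. 1.

(b) Let $\bar\nu\neq0$ be minimal, and delete the constraints outside its support. Any multiplier of the reduced problem, extended by zeros, belongs to $M$, so by minimality none of its components is zero. These multipliers form a convex set, so they all have the same signs as $\bar\nu$. The sequence that part (a) provides for the reduced problem therefore satisfies Eq. (2.1) for $\bar\nu$. **Q.E.D.**

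## 3. PSEUDONORMALITY, QUASINORMALITY, AND EXACT PENALTIES

The two constraint qualifications of [BeO02] concern vectors $(\lambda,\mu)$ such that

$$\mu\ge0,\qquad -\Big(\sum_{i=1}^m\lambda_i\nabla h_i(x^*)+\sum_{j=1}^r\mu_j\nabla g_j(x^*)\Big)\in N_X(x^*). \tag{3.1}$$

**Definition 1:** A feasible point $x^*$ is *quasinormal* if there is no nonzero $(\lambda,\mu)$ satisfying Eq. (3.1) for which some sequence $\{x^k\}\subset X$ converging to $x^*$ has, for all $k$, $\lambda_ih_i(x^k)>0$ whenever $\lambda_i\ne0$, and $\mu_jg_j(x^k)>0$ whenever $\mu_j\neq0$.

**Definition 2:** A feasible point $x^*$ is *pseudonormal* if there is no $(\lambda,\mu)$ satisfying Eq. (3.1), with $\mu_j=0$ whenever $g_j(x^*)<0$, for which some sequence $\{x^k\}\subset X$ converging to $x^*$ has $\sum_i\lambda_ih_i(x^k)+\sum_j\mu_jg_j(x^k)>0$ for all $k$.

A vector and a sequence that violate Definition 1 also violate Definition 2, because $g_j(x^k)>0$ for all $k$ forces $g_j(x^*)=0$. Thus pseudonormality implies quasinormality. At a quasinormal local minimum, Prop. 1 cannot hold with $\mu_0^*=0$. If in addition $X$ is regular at $x^*$, division by $\mu_0^*$ yields an informative Lagrange multiplier.

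The constraint set *admits an exact penalty* at $x^*$ if, for each smooth $f$ having $x^*$ as a strict local minimum over $C$, there is a $c>0$ such that $x^*$ is a local minimum over $X$ of

$$F_c(x)=f(x)+c\Big(\sum_{i=1}^m|h_i(x)|+\sum_{j=1}^rg_j^+(x)\Big).$$

Propositions 6 and 7 of [BeO02] establish this property under pseudonormality, and under quasinormality with $N_X(x^*)$ convex. Both are contained in the next proposition. Its statement is known from later work on error bounds (Ye and Zhang [YeZ13], Guo, Ye, and Zhang [GYZ13]). Part (a) follows the pattern of Ioffe [Iof79], with a squared distance again in place of Ekeland's principle, and part (b) is Clarke's exact penalization argument ([Cla83], Prop. 2.4.3).

**Proposition 3:** Let $x^*$ be feasible and quasinormal. Then:

(a) There is a $\kappa>0$ such that $\operatorname{dist}(y,C)\le\kappa\|v(y)\|$ for all $y\in X$ near $x^*$.

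(b) If $x^*$ is a local minimum, strict or not, of a smooth $f$ over $C$, then it is a local minimum of $F_c$ over $X$ for all sufficiently large $c$.

**Proof:** (a) If the assertion fails, there are $y^k\in X$ with $y^k\to x^*$ and

$$\delta_k:=\operatorname{dist}(y^k,C)>k\|v(y^k)\|.$$

Note that $0<\delta_k\le\|y^k-x^*\|$. Let $x^k$ minimize

$$\|v(x)\|+\frac{\|x-y^k\|^2}{k\delta_k}$$

over $X$. The value at $y^k$ is less than $\delta_k/k$, so $\|x^k-y^k\|<\delta_k$. Hence $x^k\to x^*$ and $x^k\notin C$, so that $v(x^k)\ne0$. Put $(\lambda^k,\mu^k)=v(x^k)/\|v(x^k)\|$. By Eqs. (1.4) and (1.5),

$$-\Big(\sum_{i=1}^m\lambda_i^k\nabla h_i(x^k)+\sum_{j=1}^r\mu_j^k\nabla g_j(x^k)+\frac{2(x^k-y^k)}{k\delta_k}\Big)\in T_X(x^k)^*,$$

and the last term has norm less than $2/k$. Along a subsequence, $(\lambda^k,\mu^k)$ converges to a unit vector $(\lambda,\mu)$, which satisfies Eq. (3.1). Far enough along this subsequence, each nonzero component of $(\lambda,\mu)$ has the sign of the corresponding component of $v(x^k)$. This contradicts quasinormality.

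(b) Let $L$ be a Lipschitz constant for $f$ near $x^*$. For $y\in X$, let $z$ be a point of $C$ nearest to $y$, so that $\|z-x^*\|\le2\|y-x^*\|$. If $y$ is close enough to $x^*$ and $c\ge L\kappa$, then

$$F_c(x^*)=f(x^*)\le f(z)\le f(y)+L\kappa\|v(y)\|\le F_c(y).$$

**Q.E.D.**

## 4. EXAMPLES AND COUNTEREXAMPLES

In both examples $X=\Re$, $x^*=0$, and there is a single equality constraint $h(x)=0$.

**Example 1**

This example shows that the residual norm in the proof of Prop. 1 must not be squared. Let $f(x)=-x$ and $h(x)=x^2$. Condition (i) forces $\mu_0^*=0$. The minimizer $x$ of

$$\|R_\epsilon(x)\|^2+x^2=\big((\epsilon-x)^+\big)^2+x^4+x^2$$

satisfies $0<x<\epsilon$ and $\epsilon-x=x+2x^3$. Its residual is $(x+2x^3,\,x^2)$, whose direction tends to $(1,0)$, and this limit violates (i). The reason is that after squaring, the gradient of the distance term is no longer negligible relative to the coefficients of $\nabla f$ and $\nabla h$.

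**Example 2**

This example shows that the extra steps in the quadratic penalty proof reflect real features of the function $F^k$. If $f(x)=-x^4$ and $h(x)=x$, then $F^k$ is unbounded below for every $k$, so the ball cannot be omitted. If $f(x)=-x$ and $h(x)=x^p$ for a positive integer $p$, the minimizer $x^k$ of $F^k$ solves $kp\,x^{2p-1}+x=1$, so $x^k$ is asymptotic to $(kp)^{-1/(2p-1)}$. Thus no fixed power of $1/k$ bounds the rate of convergence for all problems. By contrast, Eq. (2.3) holds for every problem, with no localization.
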